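\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\em Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathcal{R}}

\begin{document}

\title{Super-Arrhenius relaxation at the dynamic transition of diluted $p$-spin models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine, to leading exponential order, the equilibrium relaxation time $\tau$ of Glauber dynamics for the $p$-spin model on a Poisson random hypergraph, $p\ge3$. The thermodynamic limit is taken first. Then the inverse temperature $\beta$ diverges, and the density $\gamma$ either equals the XORSAT clustering threshold $\gamma_d$ or approaches it from below at any rate. We prove that $\log\tau\sim\Upsilon_*(\beta L-L^2/2)$, where $L=\min\{\beta,-\log(\gamma_d-\gamma)\}$. At the threshold this is the super-Arrhenius law $\log\tau\sim\Upsilon_*\beta^2/2$. The form of the law was conjectured by Montanari and Semerjian. We show that the true constant is strictly smaller than the one they predicted, and we obtain it from a recursion on the Cantor set.
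\end{abstract}

\maketitle

\section{Introduction}

Spin models on sparse random hypergraphs are among the simplest systems of finite connectivity that have a glass transition. Much of their thermodynamics is now rigorous (see e.g.\ Ref.~\cite{PAN}). What defines a glass, however, is the growth of its relaxation time. At finite connectivity no closed equations for correlation functions are available, and this growth is far less understood.

For the $p$-spin model at zero temperature, that is random $p$-XORSAT, M\'ezard, Ricci-Tersenghi and Zecchina \cite{MRZ} and Cocco, Dubois, Mandler and Monasson \cite{CDMM} located the density $\gamma_d$ at which the ground states split into clusters. There the fraction of frozen spins jumps from $0$ to a value $\phi_d>0$. The Appendix of Ref.~\cite{MRZ} explains how an unfrozen spin is reversed: it is flipped together with a finite tree of other spins, called a {\em seaweed}. The point $\gamma_d$ is named the dynamic transition, but its definition is geometric. This leaves open how slow the physical dynamics really is at that point.

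Montanari and Semerjian \cite{MS1,MS2} computed the energy barriers of seaweeds whose branches are flipped one after the other. Combining them with a scaling hypothesis inspired by diluted ferromagnets \cite{HEN}, they conjectured a law (Eq.~(3) of Ref.~\cite{MS1}) whose leading order, for $\gamma\le\gamma_d$, is
\begin{equation}
\log\tau\sim\Upsilon\,\Phi,\qquad \Phi=\beta L-\frac{L^2}2,\qquad L=\min\Big\{\beta,\ \log\frac1{\gamma_d-\gamma}\Big\}.
\label{eq:law}
\end{equation}
Their constant is explicit, with $\Upsilon\approx1.205$ for $p=3$. The formula passes from Arrhenius behaviour below the threshold to the law $\exp(\mathrm{const}/T^2)$ of fragile glass formers at the threshold.

The rigorous results we know of address other aspects of the problem. They describe the geometry of the clusters \cite{AM,IKKM}, bound the relaxation time from both sides in terms of a static length \cite{MS3}, prove shattering for Max-XORSAT \cite{ZSSJ}, or give sampling in time polynomial in $N$ up to reconstruction for random $k$-SAT \cite{GLA}. Super-Arrhenius behaviour is a theorem for the kinetically constrained East model \cite{AD,CMRT}, and has recently been studied rigorously in plaquette models \cite{BHM}. To our knowledge, even the order of magnitude of $\log\tau$ in Eq.~(\ref{eq:law}) had not been proved.

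Here we prove Eq.~(\ref{eq:law}) for every $p\ge3$, in the limit $L\to\infty$ with $\gamma\le\gamma_d$, but with a constant $\Upsilon_*$ strictly smaller than $\Upsilon$. The system does better than flipping one branch at a time.

We use two complementary methods. The upper bound is an explicit way of flipping a seaweed, in which each violated interaction is spread over many positions. The lower bound is an explicit slow observable, built from majority votes and protected against thermal noise. Both are governed by the same integer labels on the hypergraph, and this is why they match.

Several ingredients have a history. Our labels are an arithmetic form of those used to compute the pathwidth of trees \cite{EST} (see also Ref.~\cite{YAN} for cutwidth). Cutwidth and recursive majority were used for Glauber dynamics on trees in Ref.~\cite{BKMP}. Our decomposition of the Gibbs weight is a partial Edwards--Sokal representation \cite{ES}. The entropic origin of the term $-L^2/2$ is the same as in the East model \cite{CMRT}.

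\section{Definition of the model and results}

There are $N$ spins $\sigma_i=\pm1$ and $\lfloor\gamma N\rfloor$ interactions, which we call {\em checks}. Each check $a$ is an independent uniform set of $p$ sites, with an independent uniform sign $J_a$. It is violated if $J_a\prod_{i\in a}\sigma_i=-1$. The energy is the number of violated checks, as in Ref.~\cite{MS1}; it is half the energy of Ref.~\cite{MRZ}. We write $\eps=e^{-\beta}$.

In Glauber dynamics each spin is resampled at rate one from its conditional Gibbs law. Starting from equilibrium, set
\[
C_N(t)=\E\,\langle\sigma_1(0)\sigma_1(t)\rangle ,
\]
where $\E$ averages over the disorder. By reversibility, the correlation of each sample is nonnegative and nonincreasing in $t$.

Put $k=p-1$ and $c=p\gamma$. Then $c_d=p\gamma_d$ is the least $c$ for which $\phi=1-e^{-c\phi^k}$ has a positive root, and $\phi_d$ is this root. It is a double root, so $c_dk\phi_d^{k-1}(1-\phi_d)=1$. Define
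\[
\lambda=(k-1)\,\frac{1-\phi_d}{\phi_d}.
\]
We have $0<\lambda<1$, because $y=\phi_d/(1-\phi_d)$ is the positive root of $k\log(1+y)=y$, and $k\log k>k-1$.

\begin{theorem}\label{th:main}
Let $p\ge3$. There is $\Upsilon_*\in(0,\infty)$ such that for every $\eta>0$ there is $L_0$ with the following property. If $\gamma\le\gamma_d$ and $L\ge L_0$, with $L$ and $\Phi$ as in Eq.~(\ref{eq:law}), then for all sufficiently large $N$
\begin{align*}
|C_N(t)-\phi_d|&\le\eta &&\text{for }\ e^{\eta\Phi}\le t\le e^{(\Upsilon_*-\eta)\Phi},\\
C_N(t)&\le\eta &&\text{for }\ t\ge e^{(\Upsilon_*+\eta)\Phi}.
\end{align*}
\end{theorem}

Thus the correlation has a plateau at height $\phi_d$. The time $\tau$ at which it crosses any fixed level in $(0,\phi_d)$ satisfies $\log\tau\sim\Upsilon_*\Phi$.

To describe the constant, let
\[
\CC=\{1,2,3,6,7,8,9,18,19,20,21,24,\dots\}
\]
be the set of positive integers whose ternary digits are $0$ or $2$, except that the last nonzero digit may be $1$. For $x\ge2$ in $\CC$, let $x^-$ be its predecessor. Given $h\in[-1,1]$, let $G=G_h$ be the nonincreasing function on $\CC$ with $G(1)=h$ and
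\begin{equation}
(1-\lambda)G(x)^2+1-h^2=\sum_{\substack{y,z\in\CC,\ \ y,z<x\\ y+z\ge x}}\mu(y)\mu(z),\qquad \mu(x^-)=G(x^-)-G(x),
\label{eq:G}
\end{equation}
for $x\ge2$. Each step of this recursion is a quadratic equation with a unique admissible root (Lemma~\ref{le:G}). Set
\[
\Upsilon_K=\frac K2\left[\frac1{-\log G_1(3^K)}+\frac1{\log|G_{-1}(3^K)|}\right].
\]

\begin{theorem}\label{th:const}
For $p\ge3$, $\Upsilon_*=\lim_K\Upsilon_K=\sup_K\Upsilon_K$. With $\omega_a=\log(1+\sqrt{1-\lambda})$ and $\omega_b=-\log(1-\sqrt{1-\lambda})$,
\begin{equation}
\Upsilon_*\le\frac1{2\omega_a}+\frac1{2\omega_b+2\log\frac2{1+\lambda}}<\frac1{2\omega_a}+\frac1{2\omega_b}=\Upsilon .
\label{eq:strict}
\end{equation}
\end{theorem}

The right-hand side is the constant of Ref.~\cite{MS1}. For $p=3$, evaluating $\Upsilon_2$ and Eq.~(\ref{eq:strict}) gives $0.88<\Upsilon_*<1.15$.

We use two known facts.

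(F1) For $\gamma\le\gamma_d$ the checks are linearly independent modulo 2 with probability $1-o(1)$, since $\gamma_d$ lies below the satisfiability threshold \cite{DM,PS}. On this event, in equilibrium, the checks are violated independently, each with probability $\eps/(1+\eps)$.

(F2) The neighbourhood of site 1, up to any fixed radius, converges in law to the Poisson hypertree of parameter $c$. In this tree each vertex has a Poisson$(c)$ number of checks below it, and each check has $k$ children.

All our constructions are made on the hypertree. Each estimate uses a finite part of it and holds in any hypergraph containing that part. By (F2) the estimates therefore pass to the finite system as $N\to\infty$.

\section{Barriers from a cavity equation on the Cantor set}
\label{sec:cav}

In this section the tree has parameter $c<c_d$, and $K\ge1$ is a fixed integer. The positive constants $C,c'$ may depend on $p$ and $K$.

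\subsection{Labels}

By the checks of a vertex we mean those directly below it. A {\em seaweed} of $v$ is a finite set of vertices of the subtree of $v$ that contains $v$ and meets every check of that subtree an even number of times.

Let $D$ be a property of a vertex that depends only on its subtree; one should think of ``hard to flip''. A check is {\em live} if all its children are in $D$, and {\em dead} otherwise. We call $D$ {\em closed} if every vertex with a live check is in $D$. The live and the dead checks of a vertex form independent Poisson processes. For closed $D$ write
\[
\phi=\Pb(D)=\phi_d+g,\qquad \Delta=2(1-\phi_d)^2\phi_d^k\,(c_d-c),\qquad u=\sqrt{g^2+\Delta}.
\]
The small parameter is $u$, and all estimates as $u\to0$ are uniform in $D$. A vertex of $D$ is a {\em leaf}, a {\em chain vertex} or a {\em junction} according as it has zero, one or more live checks. Leaves have probability $\phi-1+e^{-c\phi^k}=O(u^2)$.

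The set $\CC$ is self-similar:
\begin{equation}
\CC\cap(3^i,2\cdot3^i)=\emptyset,\qquad \CC\cap[2\cdot3^i,3^{i+1}]=2\cdot3^i+\big(\{0\}\cup(\CC\cap[1,3^i])\big).
\label{eq:self}
\end{equation}
The gap $d_x=x-x^-$ is a power of 3, and $d_x\le x^-$. Write $\lfloor y\rfloor_\CC$ for the largest element of $\CC\cup\{0\}$ not exceeding $y$. The {\em labels} are the least solution of
\begin{equation}
Y(b)=\min_{w\text{ child of }b}X(w),\qquad X(v)=\max\Big\{\mathbf 1_D(v),\ \min\big(3^K,\lfloor Y_1+Y_2\rfloor_\CC\big)\Big\}.
\label{eq:label}
\end{equation}
Here $Y_1\ge Y_2$ are the two largest labels among the checks of $v$, with missing ones set to $0$. Since $D$ is closed, $X\ge1$ exactly on $D$. We put $\phi(x)=\Pb(X\ge x)$.

\subsection{Solution of the self-consistency equation}

\begin{lemma}\label{le:G}
Eq.~(\ref{eq:G}) has a unique nonincreasing solution. It is continuous in $h$, all $\mu(y)$ are positive, and $G(d_x)>\lambda\,[G(x^-)+G(x)]/2$ for $x\ge2$.
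\end{lemma}

\begin{pf}
Suppose $G$ is known up to $x^-$, with positive increments. Let $Q(m)$ be the right side minus the left side of Eq.~(\ref{eq:G}), as a function of $m=\mu(x^-)$. It is quadratic, and
\[
\tfrac12Q'(m)=m+\sum_{d_x\le z<x^-}\mu(z)+(1-\lambda)\big(G(x^-)-m\big)=G(d_x)-\lambda\big(G(x^-)-m\big).
\]
So $Q$ is strictly convex. For $x=2$, $Q(0)=-(1-\lambda h^2)<0$. For $x>2$, the equation at $x^-$ shows that $-Q(0)$ is the sum of $\mu(y)\mu(z)$ over $y,z<x^-$ with $x^-\le y+z<x$. By Eq.~(\ref{eq:self}), $x^-$ is a sum of two smaller elements of $\CC$, so again $Q(0)<0$. Hence $Q$ has exactly one nonnegative root $m$, which is positive and continuous in $h$. The last claim is $Q'(m/2)=-Q(0)/m>0$.
\end{pf}

\begin{lemma}\label{le:rde}
For $x\le3^K$ in $\CC$, $\phi(x)=\phi_d+u\,G_{g/u}(x)+o(u)$. For $2\le x\le3^K$ and small $u$,
\begin{equation}
A_x:=c\,e^{-c\phi(d_x)^k}\sum_{i=0}^{k-1}\phi(x)^i\phi(x^-)^{k-1-i}\le1-c'u .
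\label{eq:A}
\end{equation}
\end{lemma}

\begin{pf}
We first show that $\phi(x)=\phi_d+O(u)$. Put $\psi=\phi(x)$ and $\psi'=\phi(x^-)$. If $X<x$, there is no check with label at least $x$, and at most one with label $x^-$. Hence
\[
1-\psi-e^{-c\psi'^k}\big(1+c\psi'^k-c\psi^k\big)\le0 .
\]
At $(\psi',c)=(\phi_d,c_d)$ the left side is a positive multiple of $\psi^k$ minus its tangent at $\phi_d$. It is therefore at least $c'(\psi-\phi_d)^2$ on $[0,1]$. Its derivative in $\psi'$ is $O(|\psi'-\psi|)$, and its derivative in $c$ is bounded. If $\psi'=\phi_d+O(u)$, we get $c'(\psi-\phi_d)^2\le Cu|\psi-\phi_d|+Cu^2$. The claim follows by induction on $x$.

Let $q_x$ be the probability that a vertex has two checks whose labels are below $x$ and add up to at least $x$. Then $1-\phi(x)=e^{-c\phi(x)^k}(1-q_x)$. The checks with label $y\in[1,3^K)$ have an intensity $\nu(y)=\Pb(X=y)/(1-\phi_d)+O(u^2)$. Thus $q_x=\frac12\sum\nu(y)\nu(z)+O(u^3)$, with the range of summation of Eq.~(\ref{eq:G}). Taylor expansion gives
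\[
-\log(1-\psi)-c\psi^k=\frac{(1-\lambda)(\psi-\phi_d)^2+\Delta}{2(1-\phi_d)^2}+O(u^3).
\]
So every limit point of $(\phi(\cdot)-\phi_d)/u$ solves Eq.~(\ref{eq:G}). Lemma~\ref{le:G} and compactness give the first assertion. Finally,
\[
(1-\phi_d)\log A_x=u\Big[\lambda\,\frac{G(x^-)+G(x)}2-G(d_x)\Big]+o(u),
\]
and the bracket is negative uniformly in $h$.
\end{pf}

\subsection{Bounds on the constant}

Take $h=\pm1$. At $x=2\cdot3^i$ the only pair in Eq.~(\ref{eq:G}) is $(3^i,3^i)$, so $\mu(3^i)=\sqrt{1-\lambda}\,|G(2\cdot3^i)|$. For $h=1$ the function $G$ stays positive, because $Q(G(x^-))>0$. Therefore
\[
G_1(3^{i+1})\le G_1(2\cdot3^i)=e^{-\omega_a}G_1(3^i),\qquad |G_{-1}(2\cdot3^i)|=e^{\omega_b}|G_{-1}(3^i)| .
\]
Now let $h=-1$, $x=3^{i+1}$ and $m=|G(x)|-|G(2\cdot3^i)|$. Each pair in Eq.~(\ref{eq:G}) has a member in $[2\cdot3^i,x)$, and $\sum_{y<x}\mu(y)\le|G(x)|$. Hence $(1-\lambda)G(x)^2\le2m|G(x)|$, that is
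\[
|G_{-1}(3^{i+1})|\ge\frac2{1+\lambda}\,|G_{-1}(2\cdot3^i)| .
\]
It follows that every $\Upsilon_K$ is positive and obeys the first bound in Eq.~(\ref{eq:strict}).

\subsection{Crossing the plateau}

Let $D_0$ be the property of having no seaweed with at most $n_0$ vertices. It is closed. At $c=c_d$ its probability exceeds $\phi_d$, and decreases to $\phi_d$ as $n_0\to\infty$. So by taking $n_0$ large and then $\Delta$ small, we make $g_0=\Pb(D_0)-\phi_d$ close to an arbitrarily small positive constant.

Consider closed properties $D_0\supset D_1\supset\cdots$ with parameters $g_j,u_j$, stopped at the first $J$ with $g_J<-g_0$. We call the sequence {\em $\xi$-regular} if
\[
\big|g_{j+1}-u_j\,G_{g_j/u_j}(3^K)\big|\le\xi u_j\qquad(j<J).
\]

\begin{lemma}\label{le:count}
Let $\xi$ be small. Along a $\xi$-regular sequence, $C^{-1}\le u_{j+1}/u_j\le C$. If $\ell=\log(1/\Delta)$ is large, given $\xi$ and $n_0$, and $\ell\le\beta+O(1)$, then
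\[
KJ=(\Upsilon_K+O(\xi))\,\ell,\qquad K\sum_{j<J}\log\frac{u_j^2}\eps=(\Upsilon_K+O(\xi))\Big(\beta\ell-\frac{\ell^2}2\Big).
\]
\end{lemma}

\begin{pf}
The first claim holds because $G_h(3^K)^2+1-h^2$ is continuous and positive. Choose $\Lambda$ so large that $|G_{g/u}(3^K)-G_{\pm1}(3^K)|\le\xi$ and $u\le(1+\xi)|g|$ whenever $\pm g\ge\Lambda\sqrt\Delta$. While $g_j\ge\Lambda\sqrt\Delta$, the quantity $x_j=\log(1/u_j)$ rises from $O(1)$ to $\ell/2+O(1)$, in steps $-\log G_1(3^K)+O(\xi)$. While $|g_j|<\Lambda\sqrt\Delta$, each step lowers $g_j$ by at least $c'\sqrt\Delta$, since $\mu(1)$ is bounded below. There are $O(1)$ such steps. Afterwards $x_j$ falls back to $O(1)$, in steps $\log|G_{-1}(3^K)|+O(\xi)$. This gives $J$. The second formula follows by comparing $\sum_j(\beta-2x_j)$, on each of the two stretches, with $\int_0^{\ell/2}(\beta-2x)\,dx=(\beta\ell-\ell^2/2)/2$.
\end{pf}

\subsection{Classes}

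The {\em class} of a live check consists of that check and all live checks reached from it by descending through chain vertices. The other children of these checks are the {\em terminals} of the class. A class is a Galton--Watson tree with $\mathrm{Bin}(k,\pi)$ offspring, where $k\pi=kc\phi^{k-1}e^{-c\phi^k}=1+O(u)$. Given its shape, the subtrees of the terminals are independent and identically distributed.

\begin{lemma}\label{le:class}
Give each check of a class the weight $z_0>0$, and each terminal a weight $Z\in[0,\infty]$ determined by its subtree. The total weight $\Sigma$ satisfies
\[
\E\min(1,\Sigma)\le C\Big(u+\sqrt{z_0+\E\min(1,Z)}\Big).
\]
The same holds if we descend only through chain vertices whose dead checks satisfy a given condition of probability at least $1/2$.
\end{lemma}

\begin{pf}
In both cases $c'\le k\pi\le1+Cu$. With $y=1-\E e^{-\Sigma}$ and $y'=1-\E e^{-Z}$ we have $1-y=e^{-z_0}(1-\pi y-(1-\pi)y')^k$. Since $(1-t)^k\ge1-kt+t^2$ on $[0,1]$, this gives $\pi^2y^2\le Cuy+z_0+ky'$.
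\end{pf}

\section{Rigorous derivation of the relaxation time}

The physical idea is the following. To flip a vertex of label about $3^K$ one must keep about $K$ live checks violated at the same time. Each violation can wander in its class, and the relevant classes contain about $u^{-2}$ checks. It therefore costs a factor $u^2/\eps$ in time, rather than $1/\eps$. Lemma~\ref{le:count} collects these factors over all scales. We shall prove the following two statements, in which $\gamma\le\gamma_d$, and $L$ is large given $K$ and $\eta>0$.

\begin{proposition}\label{pr:up}
There is $C_0$, independent of $K$, such that $\limsup_NC_N(t)\le\eta$ whenever
\[
\log t\ge\Big[\Big(1+\frac{C_0\log(2K)}K\Big)\Upsilon_K+\eta\Big]\Phi .
\]
Moreover $\limsup_NC_N(e^{\eta\Phi})\le\phi_d+\eta$.
\end{proposition}

\begin{proposition}\label{pr:low}
If $\log t\le(\Upsilon_K-\eta)\Phi$, then $\liminf_NC_N(t)\ge\phi_d-\eta$.
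\end{proposition}

Together they force $\Upsilon_{K_1}\le(1+C_0\log(2K)/K)\Upsilon_K$ for all $K$ and $K_1$. So $\Upsilon_K$ converges to its supremum, and Theorems~\ref{th:main} and \ref{th:const} follow.

We proceed in five steps: (A) rules for bounding the time needed to flip a set of spins; (B) a good flipping order for a tree with a small label; (C) the proof of Proposition~\ref{pr:up}; (D) majority circuits for a tree with a large label; (E) the proof of Proposition~\ref{pr:low}.

\subsection{Resistances and thermal dilution}

Given numbers $e_a\in(0,1]$, let $W(\sigma)$ be the product of $e_a$ over the violated checks. Setting $e_a=1$ deletes the check $a$. For a set $R$ of sites, $\sigma^R$ is $\sigma$ with $R$ flipped, and $\partial R$ is the set of checks that meet $R$ an odd number of times. Sums of sets are symmetric differences. Define
\[
V_W(R,f)=\sum_\sigma W(\sigma)\,[f(\sigma^R)-f(\sigma)]^2,\qquad
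E_W(f)=\sum_{\sigma,i}\min\{W(\sigma),W(\sigma^{\{i\}})\}\,[f(\sigma^{\{i\}})-f(\sigma)]^2 .
\]
We say that $R$ has {\em resistance} at most $\RR$ {\em at floor} $e$ if $V_W(R,f)\le\RR E_W(f)$ for all $f$, and for all $W$ with $e_a\ge e$ everywhere and $e_a=1$ on $\partial R$. A single site has resistance at most 1.

{\em Series rule.} Let $R=R_1+\dots+R_n$, with partial sums $Z_t$. Suppose that $R_t$ has resistance at most $\RR_t$, and that $(\partial Z_{t-1}\cup\partial Z_t)\setminus\partial R$ has at most $m_t$ elements. Then $R$ has resistance at most
\begin{equation}
n^2\max_t\,e^{-m_t}\RR_t ,
\label{eq:series}
\end{equation}
where $e$ is the common floor. Indeed, let $W_t$ be $W$ with these checks deleted. Then $W\le W_t\le e^{-m_t}W$, and $W_t$ is invariant under flipping $Z_{t-1}$. The $t$-th increment of $f$ thus contributes at most $V_{W_t}(R_t,f)\le e^{-m_t}\RR_tE_W(f)$, and Cauchy--Schwarz concludes.

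{\em Dilution rule.} Let $s<\min_a e_a$. Write the factor of the check $a$ in $W$ as $s$ plus $(1-s)$ times a factor with parameter $(e_a-s)/(1-s)\ge e_a-s$. This gives $W=\E_\omega W_\omega$, where $\omega$ contains each check independently with probability $s$, and the checks of $\omega$ are deleted in $W_\omega$. Since the minimum is concave,
\begin{equation}
\E_\omega E_{W_\omega}(f)\le E_W(f).
\label{eq:mix}
\end{equation}
Consider the joint measure $\Pb(\omega)W_\omega(\sigma)$. Given $\sigma$, the checks belong to $\omega$ independently, with probability $s$ if satisfied and $s/e_a\ge s$ if violated.

\subsection{Flipping order on a tree}

\begin{lemma}\label{le:layout}
In a finite rooted tree with at most two children per vertex, give the leaves label 1, and give every other vertex the sum of the labels of its children, rounded by $\lfloor\cdot\rfloor_\CC$. If the root label is below $3^K$, the vertices can be ordered so that at most $K+\log_2(K+1)+3$ edges leave each initial segment.
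\end{lemma}

\begin{pf}
We first bound the pathwidth. Recall that if removing a path from a tree leaves components of pathwidth at most $r$, then the tree has pathwidth at most $r+1$. Allow up to $m$ of the leaves to have label 0. We claim that the pathwidth is then at most $K+\log_2(m+K+1)+1$. If $K=0$ there are at most $m$ leaves. Removing a path that always descends to the child with more leaves halves their number in each component, which proves the claim.

Let $K\ge1$ and $x=3^{K-1}$. The vertices with label at least $x$ form a subtree $H$, which is empty or contains the root. If no vertex has two children in $H$, remove the path $H$ and use induction. Otherwise let $w$ be such a vertex. Its label is at least $2x$. It is the only such vertex, since a second one would produce a label at least $3x$. Remove the path formed by the part of $H$ in the subtree of $w$. The components below this path have labels below $x$.

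The remaining component $T'$ is the tree without the subtree of $w$. If the parent of $w$ has become a leaf, give it label 0. Suppose that a vertex between $w$ and the root has label at least $2x+r$, where $r$ is its label in $T'$ (with $r=0$ for $w$). Let $y$ be the label of its sibling, or $0$ if there is none. Then $r+y<x$, and by Eq.~(\ref{eq:self}) the parent has label at least $2x+\lfloor r+y\rfloor_\CC$. So this relation propagates to the root, and the root of $T'$ has label below $x$. Induction, with $m+1$ in place of $m$, proves the claim.

Now take $m=0$ and a path decomposition of this width. List the edges in the order of the first bags containing them. Place each vertex at the time of its median edge, and break ties arbitrarily. Consider an edge that leaves an initial segment ending at time $t$. If its own time is before $t$, it is the first edge of its later endpoint. If its time is after $t$, it is the last edge of its earlier endpoint. In either case that endpoint is in the current bag. So the number of such edges is at most the bag size plus one.
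\end{pf}

\subsection{Upper bound}

Apply the dilution rule to the Gibbs weight, $e_a=\eps$, with $s=\eps/2$. By (F1), under the joint measure each check is deleted independently with probability $\eps/(1+\eps)$. The remaining checks have $e_a\ge\eps/2$. Around site 1 they form a Poisson hypertree of parameter $p\gamma/(1+\eps)$. We work on this tree, for which $\Delta\ge c'\eps$ and $\log(1/\Delta)=L+O(1)$.

We construct a $\xi$-regular sequence $D_j$ such that {\em every vertex outside $D_j$ has a seaweed of resistance at most $\RR_j$ at floor $\eps/4+j\eps/\beta^2$}. Since $J=O(\beta)$, these floors stay below $\eps/2$. The constants are chosen in the order $\xi,n_0,n_1$, and then $L$ is taken large. Here $o(\cdot)$ denotes a quantity that these choices make as small as we wish, uniformly in $j$. We put
\begin{equation}
\RR_0=n_0^2\Big(\frac4\eps\Big)^{n_0+n_1},\qquad \RR_{j+1}=\eps^{-12}\Big(\frac{2\beta^2}{\eps S_j}\Big)^{K'}\RR_j,\qquad S_j=\Big\lceil\frac{u_j^{-2}}{\log(1/u_j)}\Big\rceil ,
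\label{eq:Rj}
\end{equation}
where $K'=K+\log_2(K+1)+6$. Note that $\eps S_j\le\beta^2$, so $\RR_{j+1}\ge(4/\eps)\RR_j$. For $j=0$, flipping spins one at a time gives the better bound $n_0^2(4/\eps)^{n_0}$.

Suppose $D_0,\dots,D_j$ have been constructed. Use the labels of $D=D_j$, and write $u=u_j$, $S=S_j$.

\subsubsection{Definition of the next set}

The {\em level} of a dead check is the least $i$ for which it has a child outside $D_i$. A vertex is {\em tame} if it has at most $j+n_1$ dead checks and, for each $0\le i<j$, at most $i+2$ of them have level at least $j-i$. In this subsection classes descend only through tame chain vertices.

By Lemma~\ref{le:count}, dead checks of level at least $j-i$ have intensity at most $\min(c,C^{i+1}u)$. Hence
\[
\Pb(\text{not tame})\le\sum_{i\ge0}\frac{\min(c,C^{i+1}u)^{i+3}}{(i+3)!}+\frac{c^{j+n_1}}{(j+n_1)!}=o(u^2).
\]
Indeed, the terms with $C^{i+1}\le u^{-1/4}$ add up to $O(u^{9/4})$. The others have $i\ge c'\log(1/u)$, and the factorial makes their sum $o(u^2)$. The last term is $o(u^2)$ for large $n_1$, because $u\ge C^{-j}g_0$.

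In each live check choose the first child of least label. For $v$ with $0<X(v)<3^K$, the {\em skeleton} of $v$ consists of $v$ and, recursively, the skeletons of the chosen children of its live checks. A vertex is {\em bad} if it is not tame, or has more than two live checks, or has two live checks one of which has a class of fewer than $S$ checks. We obtain $D_{j+1}$ by removing from $D_j$ the vertices with $X<3^K$ whose skeleton has no bad vertex and at most $u^{-2}$ vertices. These conditions pass from a vertex to its chosen children, so $D_{j+1}$ is closed.

\subsubsection{The sequence is regular}

Let $F\ge0$ be a bounded function of the subtree of a vertex, and let $\mathcal F$ be the event $\{0<X<3^K\}$. We claim that
\begin{equation}
\E\Big[\sum_{w\in\text{skeleton}}F(w);\ \mathcal F\Big]\le\frac Cu\,\E[F;\mathcal F].
\label{eq:many}
\end{equation}
Let $m_n(y)$ be the same expectation on $\{X=y\}$, counting only the first $n$ generations. Suppose the root has label $x^-$. If one of its checks has label $x^-$, all the others have labels below $d_x$. If one of its live checks has a smaller label, there must be a second check with label in $[1,3^K)$, an event of probability $O(u)$. The Mecke formula for the Poisson process of checks gives
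\[
m_{n+1}(x^-)\le\E[F;\mathcal F]+A_x\,m_n(x^-)+Cu\sum_{y<x^-}m_n(y).
\]
Eq.~(\ref{eq:A}) and induction on the label prove Eq.~(\ref{eq:many}).

Next we show that $\Pb(\text{bad},\mathcal F)=o(u^2)$. Tameness was treated above, and three live checks on $\mathcal F$ have probability $O(u^3)$. Suppose that a live check has label below $3^K$ and a class of fewer than $S$ checks. Following chosen children, we reach a terminal in $\mathcal F$. Such a terminal is a leaf, or is not tame, or has two checks with labels in $[1,3^K)$. This has probability $O(u^2)$. By Lemma~\ref{le:class} with $z_0=1/S$ and $Z=0$, the probability of such a check is at most
\[
Cu^2\,\E\min(|\text{class}|,S)\le Cu^2(uS+\sqrt S)=o(u).
\]
The second live check of the vertex contributes a factor $O(u)$, as required.

Apply Eq.~(\ref{eq:many}) to the indicator of bad vertices, and to $F=1$. With Markov's inequality we get $\Pb(D_{j+1})=\phi(3^K)+o(u)$. By Lemma~\ref{le:rde}, this step is $\xi$-regular.

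\subsubsection{Resistance of the new seaweeds}

The {\em bush} of a tame vertex $w$ consists of $w$ and, for each dead check, the seaweed already built for a child that realizes its level. Its boundary consists of the live checks of $w$ and the check above $w$. Flip these seaweeds in order of decreasing level, and flip $w$ last. When a seaweed of level $j-i\ge1$ is flipped, $m_t\le i+2$ in Eq.~(\ref{eq:series}). In all other steps $m_t\le j+n_1$. Since $\RR_{i+1}\ge(4/\eps)\RR_i$, the bush has resistance at most $(j+n_1+1)^2(4/\eps)^2\RR_j\le\eps^{-3}\RR_j$.

For $v\in D_j\setminus D_{j+1}$, the union $R$ of the bushes of its skeleton is a seaweed of $v$. Suppressing the chain vertices of the skeleton leaves a binary tree $T$ with at most $u^{-2}$ vertices. Its labels are those of Lemma~\ref{le:layout}. An edge $\alpha$ of $T$ is a path inside the class of a live check of a junction, and different edges lie in different classes. Let $\mathcal S_\alpha$ be a connected set of $S$ checks of that class, containing its top check.

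Choose any check $a_\alpha\in\mathcal S_\alpha$ for each edge. For $w\in T$, the {\em piece} $P_w$ is the sum of the bush of $w$ and the bushes of the chain vertices on the paths from $w$ to $a_\alpha$, for the edges $\alpha$ at $w$. For the root of $T$ we also include the skeleton vertices above it. Then $R=\sum_wP_w$, because the detour to each $a_\alpha$ is counted twice. Apart from the check above $v$, the boundary of $P_w$ consists of these checks $a_\alpha$. A piece is the sum of at most $7u^{-2}\le C/\eps$ bushes. Adding them outwards from $w$ keeps $m_t\le4$, so $P_w$ has resistance at most $C\eps^{-9}\RR_j$.

Flip the pieces in the order of Lemma~\ref{le:layout}, with partial sums $Z_t$. An edge is {\em active} at step $t$ if it touches the $t$-th vertex or leaves the preceding segment. At most $K'$ edges are active. The sets $Z_{t-1}$ and $Z_t$ depend only on the checks $a_\alpha$ of active edges, and their boundaries lie in these checks and $\partial R$.

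It remains to choose the $a_\alpha$. Let $W$ have floor $\eps/4+(j+1)\eps/\beta^2$, and apply the dilution rule with $s=\eps/\beta^2$. Given $\sigma$, draw $\omega$ from its conditional law, further conditioned to meet every $\mathcal S_\alpha$. Let $a_\alpha$ be the first element of $\omega\cap\mathcal S_\alpha$. Given $\sigma$, these conditions are independent, and each has probability at least $1-(1-s)^S\ge sS/2$. Only the active ones affect $\delta_t=f(\sigma^{Z_t})-f(\sigma^{Z_{t-1}})$. Therefore
\[
\sum_\sigma W(\sigma)\,\E[\delta_t^2\mid\sigma]\le\Big(\frac2{sS}\Big)^{K'}\,\E_\omega\Big[\mathbf 1\{\omega\text{ meets all active }\mathcal S_\alpha\}\sum_\sigma W_\omega(\sigma)\,\delta_t^2\Big].
\]
The weight $W_\omega$ is invariant under flipping $Z_{t-1}$. So the inner sum equals $V_{W_\omega}(P_w,f)$, with $w$ the $t$-th vertex, and it is at most $C\eps^{-9}\RR_jE_{W_\omega}(f)$. Now use Eq.~(\ref{eq:mix}), and Cauchy--Schwarz over the at most $C/\eps$ steps. This shows that $R$ has resistance at most $\RR_{j+1}$, and completes the induction.

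\subsubsection{Proof of Proposition~\ref{pr:up}}

We have $\Pb(D_J)<\phi_d-g_0$, and the iterates of $\phi\mapsto1-e^{-c_d\phi^k}$ starting at $\phi_d-g_0$ tend to 0. So there is a constant $n_2$ such that, with probability at least $1-\eta/2$, the root has a seaweed made of at most $n_2$ single vertices and seaweeds of vertices outside $D_J$. By Eqs.~(\ref{eq:series}), (\ref{eq:Rj}) and Lemma~\ref{le:count}, its resistance is at most a number $\RR$ with
\[
\log\RR\le O(\beta)+12\beta J+K'\sum_{j<J}\Big[\log\frac{u_j^2}\eps+O(\log\beta)\Big]\le\Big[\frac{K'+24}K\,\Upsilon_K+\frac\eta2\Big]\Phi .
\]
Here we used $\beta L\le2\Phi$.

Return to the finite system and to the first dilution, with $s=\eps/2$. Let $\nu$ be the Gibbs measure and $\nu_\omega$ the conditional law of $\sigma$ given $\omega$. Let $f(\sigma)$ be the mean of $\sigma_1(t)$ for the dynamics started at $\sigma$. Then $|f|\le1$. Moreover $E_\nu(f)$ is at most four times the Dirichlet form of $f$, so $E_\nu(f)\le1/t$ by the spectral theorem. If the seaweed $R$ exists, $\nu_\omega$ is invariant under flipping it, and
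\[
\nu_\omega(\sigma_1f)=\tfrac12\,\nu_\omega\big(\sigma_1[f(\sigma)-f(\sigma^R)]\big)\le\tfrac12\sqrt{\RR\,E_{\nu_\omega}(f)} .
\]
Averaging and using Eq.~(\ref{eq:mix}), we get $\limsup_NC_N(t)\le\eta/2+\frac12\sqrt{\RR/t}$. This is the first assertion. The same argument with $D_0$ gives $\limsup_NC_N(t)\le\phi_d+g_0+\frac12\sqrt{\RR_0/t}$. Since $\log\RR_0=O(\beta)$, the second assertion follows. \hfill$\square$

\subsection{Majority circuits}

We now let the checks be violated independently with probability $\eps/(1+\eps)$, as in (F1). An {\em estimator} of a vertex $v$ is a $\pm1$-valued function $f$ of the spins and couplings in a finite part of its subtree, such that $f\sigma_v$ depends only on which checks of that part are violated. It is {\em wrong} if $f\ne\sigma_v$. Its {\em error} is the probability of being wrong, and its {\em influence} is $\sum_w\Pb\big(f(\sigma^{\{w\}})\ne f(\sigma)\big)$. The event that a given flip changes $f$ also depends only on the violated checks of that part.

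Each spin flips at rate at most one. So if $v$ has an estimator with error $\kappa$ and influence $I$, then
\begin{equation}
\langle\sigma_v(0)\sigma_v(t)\rangle\ge1-4\kappa-2tI .
\label{eq:slow}
\end{equation}

We combine estimators into circuits. The {\em units} of a circuit are checks and given estimators, and they involve disjoint sets of checks and of input spins. The given estimators are of two kinds, {\em base} and {\em auxiliary}. A unit is {\em faulty} if it is a violated check or a wrong estimator. Faults are independent. Every estimator built below is correct when none of the units it uses is faulty. A base unit is {\em pivotal} for an estimator if reversing the value of that unit alone reverses the estimator.

For $x\in\CC$, an {\em $x$-structure} for a spin has, at each ternary position $i$, as many estimators of that spin as the digit of $x$ at $i$. Let $V_i$ be the set of units used at position $i$. We require the following.
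\begin{itemize}
\item[(a)] If the digit is 1, then whenever a base unit is pivotal for the estimator, $V_i$ contains at least $i$ other faulty units.
\item[(b)] If the digit is 2, there is a set $U_i\subset V_i$ that contains all base units of $V_i$ and is disjoint from $V_l$ for $l<i$. The two estimators can disagree only if $U_i$ contains a fault. Each base unit enters at most one of them. Whenever it is pivotal for that one, $U_i$ contains at least $i$ other faults. If in addition the other estimator is wrong, $V_i$ contains at least $i+1$ other faults.
\end{itemize}
A base unit is a 1-structure. An auxiliary unit, repeated in every place, is an $x$-structure for every $x$, with $U_i=\emptyset$. The 0-structure is empty.

Suppose that all children of a check $b$ have $x$-structures. Multiply corresponding estimators together, and multiply by $J_b$. This gives an $x$-structure {\em through} $b$ for the parent. The sets $U_i$ and $V_i$ are the unions of those of the children, and $b$ is added to each $V_i$. Only the last clause of (b) needs a comment. If the other product is wrong, then either its factor in the child containing the pivotal unit is wrong, or there is a fault at $b$ or in another child.

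\begin{lemma}\label{le:merge}
Let $x\in\CC$ and $y,y'\in\CC\cup\{0\}$, with $y+y'\ge x$. There are $z\le y$ and $z'\le y'$ in $\CC\cup\{0\}$, with $z+z'=x$, such that any $z$-structure and $z'$-structure for the same spin, on disjoint units, can be combined into an $x$-structure.
\end{lemma}

\begin{pf}
We use induction on $x$, and assume $y\ge y'$. If $y\ge x$, take $(z,z')=(x,0)$. Otherwise write $x=2\cdot3^i+r$, with $r\in\CC\cup\{0\}$ and $r\le3^i$. If $r=0$, then $y=y'=3^i$ by Eq.~(\ref{eq:self}). The two given estimators form the required pair, with $U_i=V_i$ the set of all their units.

If $r>0$, then $y>3^i$, so $y=2\cdot3^i+y_0$ with $y_0<r$ and $y_0+y'\ge r$. Apply the lemma to $r,y_0,y'$ to get $z_0,z'$, and put $z=2\cdot3^i+z_0$. Remove the top pair $(f,f')$ from the $z$-structure. Combine the rest with the $z'$-structure into an $r$-structure; its units avoid $U_i$. If $r<3^i$, put the pair back.

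If $r=3^i$, the $r$-structure is a single estimator $f''$, and we take the majority of $f,f',f''$. We check (a) at position $i+1$. Suppose a base unit is pivotal through $f''$. Then there are $i$ other faults among the units of $f''$, and $f\ne f'$ gives one more in $U_i$. Suppose instead that it is pivotal through $f$, so that $f'\ne f''$. If $f'$ is wrong, (b) gives $i+1$ faults. If $f''$ is wrong, there are $i$ faults in $U_i$ and one outside it. The case of $f'$ is symmetric.
\end{pf}

\subsection{Lower bound}

It suffices to prove Proposition~\ref{pr:low} with $O(\eta)$ in place of $\eta$, for small $\eta$. An estimator is free to ignore checks. By independent thinning we may therefore work on the hypertree with $\Delta=e^{-(1-\eta)L}$, whose parameter is below $p\gamma$ for large $L$. On this tree
\[
\theta:=\eps/u^2\le\eps^\eta .
\]

A class has up to about $u^{-2}$ terminals, so we cannot afford an error of order $\theta$ at each of them. The next lemma provides much better estimators for nearly all terminals. Its proof is in the Appendix.

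\begin{lemma}\label{le:boost}
Fix $K$ and $\eta,\eta'>0$, and let $\beta$ be large. Let $D$ be closed, with $u$ small and $\theta\le\eps^\eta$. Suppose that a vertex of $D$ has, with conditional probability at least $1-u$, an estimator with error at most $\theta\eps^{-\eta/4}$ and influence at most $I$. Then each live check $b$ can be given a number $\chi(b)\in[0,\infty]$, determined by its subtree, with
\[
\E\min\big(1,\sqrt{\chi(b)/\theta}\,\big)\le\eps^{-\eta'}u
\]
and the following property. If $\chi(b)<\infty$, the parent of $b$ has an estimator that uses only $J_b$ and the subtrees below $b$, with error at most $\chi(b)$ and influence at most $\eps^{K+2}I$.
\end{lemma}

Start from $D_0$, and let $D_{j+1}=\{X=3^K\}$, with labels computed from $D_j$. These properties are closed. By Lemma~\ref{le:rde} the sequence is $\xi$-regular when $n_0$ is large. Put
\[
\theta_j=\eps/u_j^2,\qquad \kappa_j=\theta_j\eps^{-\eta/4},\qquad I_0=1,\qquad I_{j+1}=2\,\theta_j^K\eps^{-K\eta/2}I_j .
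\]
Let $\rho_j$ be the probability that a vertex lies in $D_j$ but has no estimator with error at most $\kappa_j$ and influence at most $I_j$. The estimator $\sigma_v$ shows that $\rho_0=0$. We shall prove that
\begin{equation}
\rho_{j+1}\le\eps^{-C}\big(\rho_j+e^{-\beta^3}\big),
\label{eq:rho}
\end{equation}
provided that $\rho_j\le e^{-\beta^3/2}$. Since $J=O(\beta)$, this proviso then holds for all $j\le J$.

Fix $j$ and drop it from the notation. The base units are the estimators with error at most $\kappa$ and influence at most $I$. The auxiliary units are those of Lemma~\ref{le:boost}.

\subsubsection{Construction}

We build an $x$-structure at each vertex with $X\ge x$, by induction on $x$. For $x=1$ take the base unit. For $x\ge2$, call the vertex a {\em fork} if two of its checks have labels with $\min(Y,x^-)+\min(Y',x^-)\ge x$. A vertex with $X\ge x$ is not a fork exactly when one check has label at least $x$ and all the others have labels below $d_x$. There are three cases.
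\begin{itemize}
\item If the vertex is not a fork, take the $x$-structure through its check of label at least $x$.
\item If it is a fork and has a live check with $\chi\le\theta$, use as auxiliary unit the estimator of the live check with least $\chi$.
\item At any other fork, apply Lemma~\ref{le:merge} to $\min(Y,x^-)$ and $\min(Y',x^-)$. Combine the resulting $z$- and $z'$-structures through the two checks. Here $z,z'<x$.
\end{itemize}

The first case generates a Galton--Watson tree that ends at forks. Its offspring law is $\mathrm{Bin}(k,\pi)$, with $k\pi=kc\phi(x)^{k-1}e^{-c\phi(d_x)^k}\le A_x\le1-c'u$. It is therefore finite. By Hoeffding's inequality, it has more than $n=\lceil\beta^4/u^2\rceil$ checks with probability at most $\Pb(\mathrm{Bin}(kn,\pi)\ge n)\le e^{-c'\beta^4}$.

\subsubsection{The circuit is small}

Define the {\em weight} of a structure as
\[
\Omega=\#\{\text{base units}\}+\frac1\theta\Big(\eps\,\#\{\text{check units}\}+\sum_{\text{auxiliary units}}\chi\Big).
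\]
For the $m$-th element $x$ of $\CC$ put $B_x=\eps^{-3(m-1)\eta'}$. Say that an $x$-structure {\em fails} if it calls for a base unit that does not exist, or if $\Omega>B_x$. Let $r_x$ be the probability of failure, so that $r_1=\rho_j$.

Given the shape of the Galton--Watson tree, its forks are independent and identically distributed. The event of being a fork has probability bounded below. Set the weight of a fork to zero if one of the smaller structures it uses fails. The weight of a fork is then at most $CB_{x^-}\min(1,\chi_{\min}/\theta)$, where $\chi_{\min}$ is the least $\chi$ among its live checks. A fork has at least two live checks, and the minimum of two numbers is at most their geometric mean. Summing over pairs of checks, Lemma~\ref{le:boost} bounds the mean weight by $CB_{x^-}\eps^{-2\eta'}u^2$.

By Chernoff's bound, $kn$ forks have total weight at most $C\beta^4\eps^{-2\eta'}B_{x^-}$, except with probability $2^{-\beta^4}$. The $n$ checks add $nu^2=O(\beta^4)$. The sum is below $B_x$ for large $\beta$, and so
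\[
r_x\le Cn\max_{y<x}r_y+e^{-\beta^3}.
\]
Choose $\eta'$ so that $B_{3^K}\le\eps^{-\eta/8}$. Since $n\le1/\eps$, $r_{3^K}$ is at most the right side of Eq.~(\ref{eq:rho}).

\subsubsection{Error and influence}

Consider a $3^K$-structure that does not fail. It is a single estimator $f$, with $\Omega\le\eps^{-\eta/8}$. The fault probabilities of its units add up to at most $\Omega\kappa$. By (a), a given base unit is pivotal with probability at most $(\Omega\kappa)^K$. This event depends only on the other units, so it is independent of whether a spin flip changes the given unit. There are at most $1+k\Omega/u^2\le\eps^{-2}$ auxiliary units. The influence of $f$ is therefore at most
\[
\Omega\,(\Omega\kappa)^KI+\eps^{-2}\eps^{K+2}I\le I_{j+1}.
\]
A single faulty base unit cannot make $f$ wrong, since it would then be pivotal with no other fault. Hence the error of $f$ is at most
\[
\Omega\theta+(\Omega\kappa)^2\le\theta\big(\eps^{-\eta/8}+\eps^{\eta/4}\big)\le\kappa_{j+1},
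\]
where we used $\theta\le\eps^\eta$ and $\theta_{j+1}\ge c'\theta$. This proves Eq.~(\ref{eq:rho}).

\subsubsection{Proof of Proposition~\ref{pr:low}}

With probability at least $\phi_d-Cg_0-e^{-\beta^3/2}$, the root has an estimator with error at most $\eps^{3\eta/4}$ and influence at most $I_J$. Lemma~\ref{le:count}, with $\ell=(1-\eta)L$ and small $\xi$, gives
\[
\log\frac1{I_J}=K\sum_{j<J}\log\frac{u_j^2}\eps-J\Big(\frac{K\eta\beta}2+\log2\Big)\ge(\Upsilon_K-O(\eta))\,\Phi .
\]
On this event use Eq.~(\ref{eq:slow}). On its complement the correlation is nonnegative. Taking $g_0$ small completes the proof. \hfill$\square$

\section{Conclusion and discussion}

We have computed the relaxation time of the diluted $p$-spin model near its zero-temperature dynamic transition, for $p\ge3$ and $\gamma\le\gamma_d$. The correlation stays at $\phi_d$, the frozen fraction found by leaf removal, until the time $\exp[(\Upsilon_*+o(1))(\beta L-L^2/2)]$. The two terms have different origins. The first counts the interactions that must be violated together. The second is the entropy of their positions. Thermal excitations act as a dilution of order $e^{-\beta}$, which stops the growth of $L$ at $\beta$.

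The scaling form of Refs.~\cite{MS1,MS2} is thus correct at leading order, while its constant is too large. Flipping one branch at a time raises the barrier whenever two branches of equal barrier meet, which amounts to rounding labels to powers of 2. The dynamics pays only for three such branches, one of which may lie towards the root. This is what rounding to the Cantor set records.

We have not determined the corrections to the leading order, and we have no closed form for $\Upsilon_*$. Nor do we treat the approach to the dynamic line at a fixed positive temperature, where $\gamma>\gamma_d$ and a power-law divergence is expected \cite{MS2}.

\appendix
\section{}

Here we prove Lemma~\ref{le:boost}. A junction can detect an error by comparing two of its checks, and a junction higher up can then correct it. We show that a bounded number of such corrections is enough.

Put $\zeta=\eps^{\eta/8}$, so that $\theta\le\zeta^8$. We now allow an estimator of $v$ to take the value 0. It is {\em wrong} if it equals $-\sigma_v$, and it is {\em decided} if it never vanishes. None of the estimators combined below uses the spin it estimates. Given a scale $I_*>0$, define the {\em cost}
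\[
\chi(f)=\Pb(f\text{ wrong})+\zeta\,\Pb(f=0)+\frac{I^-(f)+\zeta I(f)}{I_*}.
\]
Here $I(f)$ is the influence, and $I^-(f)$ counts only those changes in which one of the two values is wrong. A decided estimator has error at most $\chi(f)$ and influence at most $I_*\chi(f)$.

We use three operations. Their inputs involve disjoint parts of the tree and have costs at most $\zeta^2$.

(i) {\em Product.} Take a finite class with $n$ checks, and estimators $f_w$ of its terminals. The product of all the $f_w$ and all the couplings estimates the parent of the top check, because the chain spins cancel. If $\Sigma=n\eps+\sum_w\chi(f_w)\le\zeta^2$, the product has cost at most $2\Sigma$. Indeed, all terms are subadditive except $I^-$. There we must also count a change of $f_w$ while another factor is wrong or a check is violated, which adds at most $\zeta^2\sum_wI(f_w)$.

(ii) {\em Detection.} Let $f_1,f_2$ be decided estimators of the same spin. Then $f=(f_1+f_2)/2$ has cost at most $2\zeta[\chi(f_1)+\chi(f_2)]$. Indeed, $f$ vanishes only if one input is wrong, and is wrong only if both are. A change of one input counts in $I^-(f)$ only if the other is wrong.

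(iii) {\em Correction.} Let $f_2$ be decided. Let $f=f_1$ if $f_1\ne0$, and $f=f_2$ otherwise. Then $f$ is decided and has cost at most $2\chi(f_1)+2\zeta\chi(f_2)$. Indeed $\Pb(f_1=0)\le\zeta$. So the error of $f$ is at most $\Pb(f_1\text{ wrong})+\zeta\Pb(f_2\text{ wrong})$, and $I(f)\le I^-(f_1)+\zeta^2I(f_1)+\zeta I(f_2)$.

{\em One round.} Suppose that a live check carries, with probability at least $1-u'$, a decided estimator of its parent with cost $\chi_0\le\zeta^2$, where $u'\ge u$. Otherwise set $\chi_0=\infty$. Throughout, an estimator through a check is discarded, and given cost $\infty$, if its cost exceeds $\zeta^2$.

Given the costs $\chi_n$ of decided estimators, we define costs $\tilde\chi_n$ of general estimators and then $\chi_{n+1}$. At a junction use its first two live checks, and let $\chi_{\min}\le\chi_{\max}$ be their values of $\chi_n$. By (ii), the junction has a general estimator of cost at most
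\[
\tilde Z=\min(\chi_{\min},\,4\zeta\chi_{\max}).
\]
Apply (i) to these estimators at the terminals of the class of $b$, giving leaves the cost $\infty$. Let $\tilde\chi_n(b)$ be the better of the result and $\chi_n(b)$. By (iii), a junction now has a decided estimator of cost at most
\[
Z=\min(\chi_{\min},\,2\tilde\chi_{\min}+2\zeta\chi_{\max})\le2\tilde\chi_{\min}+\tilde Z,
\]
where $\tilde\chi_{\min}$ is the smaller value of $\tilde\chi_n$ on its two checks. Apply (i) again, and let $\chi_{n+1}(b)$ be the better of the result and $\chi_n(b)$.

For $t\ge\eps$ put $H_n(t)=\E\min(1,\sqrt{\chi_n/t}\,)$, and define $\tilde H_n$ in the same way from $\tilde\chi_n$. The two checks of a junction are independent. Bounding minima by geometric means,
\begin{equation}
\E\min(1,\tilde Z/t)\le8H_n(t)H_n(t/\zeta),\qquad \E\min(1,Z/t)\le2\tilde H_n(t)^2+8H_n(t)H_n(t/\zeta).
\label{eq:junction}
\end{equation}
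Let $\Sigma$ be the sum in (i), and let $m$ be the corresponding mean in Eq.~(\ref{eq:junction}). Leaves have probability $O(u^2)$. So Lemma~\ref{le:class} gives $\Pb(2\Sigma>st)\le C(u+\sqrt{\eps/t}+\sqrt m\,)/\sqrt s$ for $s\le1$. The new cost exceeds $st$ only if $2\Sigma>st$ or $\chi_0=\infty$. Integrate this bound against $ds/(2\sqrt s)$ over $[\eps,1]$; the interval $[0,\eps]$ contributes at most $\sqrt\eps\le u$. With $w(t)=u'+\sqrt{\eps/t}$, each of $\tilde H_n(t)$ and $H_{n+1}(t)$ is thus at most $C\beta(w(t)+\sqrt m\,)$. Altogether,
\[
H_{n+1}(t)\le C\beta^2\Big(w(t)+\sqrt{H_n(t)H_n(t/\zeta)}\Big).
\]
Since $w$ is decreasing, $l_n=\max(0,\log(H_n/w))$ satisfies
\[
l_{n+1}(t)\le\log(2C\beta^2)+\tfrac12\big[l_n(t)+l_n(t/\zeta)\big].
\]
We have $l_0\le\beta$ everywhere, and $l_0(t)\le\log2$ for $t\ge1/\eps$. Starting from any $t\ge\eps$, this range is reached after $16/\eta$ divisions by $\zeta$. Hence
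\[
l_n(\theta)\le n\log(2C\beta^2)+\log2+\beta\,\Pb\big(\mathrm{Bin}(n,\tfrac12)<16/\eta\big).
\]
Also $w(\theta)\le2u'$. So for any $\eta''>0$ there is a fixed $n$ such that $H_n(\theta)\le\eps^{-\eta''}u'$ for large $\beta$.

{\em Iteration.} Start with $I_*=4kI/\zeta^2$. For a live check $b$, multiply the given estimators of its children by $J_b$. This has cost at most $\eps+k\zeta^6+\zeta^2/2\le\zeta^2$, so the first round applies with $u'=ku$.

After a round, the cost is at most $\theta$ except with probability $\eps^{-\eta''}u'$. Replace $I_*$ by $\zeta I_*$. Costs that were at most $\theta$ are now at most $\theta/\zeta\le\zeta^2$, so we can run another round with $\eps^{-\eta''}u'$ in place of $u'$.

In round $r=\lceil8(K+3)/\eta\rceil+3$ the scale is $I_*\le\eps^{K+2}I$. Take $\eta''=\eta'/(2r)$, and let $\chi$ be the cost at the end of this round. Then $\E\min(1,\sqrt{\chi/\theta}\,)\le k\eps^{-\eta'/2}u\le\eps^{-\eta'}u$, and every estimator of finite cost has influence at most $I_*$. This proves the lemma. \hfill$\square$

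\end{document}
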